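\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H}

\newcommand{\Td}{\mathbb T^d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Optimal constants for the GMFG equations]
{On the Optimal Constants for the Quadratic Graphon Mean Field Game Equations on the Torus: Sensitivity, Critical Horizon and Critical Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies Graphon Mean Field Game equations on the torus with quadratic control cost, no uncontrolled drift, and a running cost that is $M$-Lipschitz in the state. We find the large-$M$ asymptotics of the optimal Lipschitz constant of the best response map in four ranges of the horizon $T$. Under the existence hypotheses of Caines, Ho, Huang, Jian and Song, with $M$ large, the equations are uniquely solvable if $M^3T^5\le 6-\eps$. If $M^3T^5\ge 6+\eps$ they can have no solution, for a coupling that is not a graphon integral. The critical coupling strength for unique solvability on all horizons is $\exp\{-(\frac23+o(1))\sqrt{D^3M}\}$, where $D$ is the diameter of the torus, and this is sharp already for a constant graphon.
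\end{abstract}

\maketitle

\section{Introduction}

Graphon Mean Field Game (GMFG) theory describes equilibria of large populations placed at the nodes of a large network (Caines and Huang \cite{CH21}). Each node $\alpha\in[0,1]$ carries a Hamilton-Jacobi-Bellman (HJB) equation and a Fokker-Planck-Kolmogorov (FPK) equation. Caines, Ho, Huang, Jian and Song \cite{CHHJS} treat these equations on the torus with quadratic control cost. Their key tool is the Lipschitz continuity of the best response map, which sends a running cost to the law of the optimally controlled state. Their constant involves only the horizon $T$ and a first order bound $M$ on the cost, and it grows exponentially in $MT$.

We ask how far this estimate, and the solvability theory resting on it, can be improved. We take the uncontrolled drift to be zero and assume no monotonicity. Let $\Lambda(M,T)$ be the optimal Lipschitz constant, uniform over all initial laws and all costs that are $M$-Lipschitz in the state (Definition \ref{d:Lambda}). Put
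$$D=\frac{\sqrt d}{2},\qquad \Sigma=\frac23\sqrt{D^3M},$$
so that $D$ is the diameter of the $d$-torus. Theorem \ref{t:sens} gives explicit upper bounds for all $(M,T)$. For fixed $d$ and $M\to\infty$ it also gives
\begin{equation}\label{eq:table}
\begin{array}{lll}
\text{(R1)}& T\ll M^{-2/3}: & \Lambda\sim T^2/2,\\[2pt]
\text{(R2)}& M^{-2/3}\ll T\ll M^{-1/2}: & \Lambda\sim M^2T^5/6,\\[2pt]
\text{(R3)}& M^{-1/2}\ll T\le e^{(1-\eta)\Sigma},\ \eta>0\text{ fixed}:\quad & \Lambda\sim D^2T/4,\\[2pt]
\text{(R4)}& T\ge e^{\Sigma}: & \log\Lambda\sim\Sigma .
\end{array}
\end{equation}
Now let $L$ be the Lipschitz constant of the state gradient of the cost with respect to the mean field. The consequences for the GMFG equations are these.
\begin{itemize}
\item There is exactly one solution if $L\Lambda<1$. If $L\Lambda>1$, both existence and uniqueness can fail (Theorem \ref{t:threshold}). By (R4), the critical value of $L$ for all horizons at once is $e^{-(1+o(1))\Sigma}$.
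\item Under Assumptions A1 and A2 of \cite{CHHJS}, where $L=M$, the critical horizon is asymptotic to $6^{1/5}M^{-3/5}$ as $M\to\infty$ (Corollary \ref{c:six}). In particular, the existence statement \cite[Theorem 16]{CHHJS}, which allows every $T$, needs a further hypothesis. Our counterexample is nonlocal in time and is not a graphon integral. For the integral cost that motivates \cite{CHHJS}, existence does hold for every $T$ (Section \ref{s:remarks}).
\item For costs that depend only on the current mean field, the critical value of $L$ for unique solvability is asymptotic to $15/(2M^2T^5)$ in (R2). In (R3) and (R4) it has the same asymptotics as $1/\Lambda$. These thresholds are approached by classical Mean Field Games (MFG) with a smooth pair interaction and at least three solutions (Theorem \ref{t:unique}).
\end{itemize}
The initial densities in the examples are smooth, but they depend on the parameters and are concentrated near a point.

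The exponent $3/5$ has a simple explanation. An agent on a ridge of the cost travels a distance of order $MT^2$ to one side or the other, and a tilt of slope $1/(MT^3)$ decides the side. The ratio of these quantities is $M^2T^5$. The main difficulty is the upper bound in (R4), where one must show that no time dependent cost retains memory exponentially longer than a static double well. We bring two paths to a common midpoint, chosen at random among the midpoints on the torus so that the displacement has mean zero. This removes the term involving the unknown velocities of the paths.

Uniqueness for MFG on short horizons is classical; see Bardi and Fischer \cite{BF19}, who also give examples of non-uniqueness. On long horizons, Cirant and Porretta \cite{CP21} show that noise compensates for a small lack of monotonicity. The closest quantitative work that we know is by Cecchin, Conforti, Durmus and Eichinger \cite{CCDE24}, who build on \cite{Con22}. They use the same two constants $M$ and $L$, for more general Hamiltonians on $\mathbb R^d$ with a confining drift. They prove turnpike estimates under an explicit bound on $L$, obtained by reflection coupling, which decays at least exponentially in $M$. These are sufficient conditions. In our setting the true scale is exponential in $\sqrt M$, and we identify its constant. To our knowledge, neither this threshold nor the horizon $M^{-3/5}$ has been found before.

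Several tools are borrowed. Lemma \ref{l:short} is a path space form of the covariance bound of Brigati and Pedrotti \cite{BP24}. The passage from cross ratios to contraction goes back to Birkhoff \cite{Bir57}. The number $\Sigma$ is a tunnelling action in the sense of \cite{Agm82, Sim84}, and Lemma \ref{l:agmon} uses Agmon's weighted identity. For static potentials on convex domains, Andrews and Clutterbuck \cite{AC11} compare spectral gaps with those of one dimensional models, including double wells. The example without solutions adapts the shift construction of maps without fixed points \cite{Kak43, LS85}; games without measurable equilibria appear in \cite{Sim03}. Multiplicity by symmetry in potential games is used in \cite{BC18}.

Section \ref{s:setup} formulates the problem, and Section \ref{s:sens} proves \eqref{eq:table}. Existence is the subject of Section \ref{s:exist} and uniqueness that of Section \ref{s:unique}. Section \ref{s:conclusion} discusses limitations. Notation is listed in Section \ref{s:appendix}.

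\section{Problem setup}\label{s:setup}

We give $\Td=\mathbb R^d/\mathbb Z^d$ its geodesic distance, and the set $\mathcal P_1(\Td)$ of probability measures the 1-Wasserstein metric $d_1$. A flow is a Borel map $\mu:[0,T]\times[0,1]\to\mathcal P_1(\Td)$. Following \cite{CHHJS}, put
$$[\mu]_{1/2}=\sup_{s\ne t,\ \alpha}\frac{d_1(\mu(t,\alpha),\mu(s,\alpha))}{|t-s|^{1/2}},\qquad
\rho(\mu,\mu')=\sup_{t,\alpha}d_1(\mu(t,\alpha),\mu'(t,\alpha)),$$
and let $S^{1/2}$ be the set of flows with $[\mu]_{1/2}<\infty$. Given a cost $\ell_1[\mu](t,\alpha,x)$ and initial densities $m_0(\alpha,\cdot)$, the GMFG equations read
\begin{equation}\label{eq:gmfg}
\left\{
\begin{array}{l}
\partial_t v-\frac12|\nabla v|^2+\frac12\Delta v+\ell_1[\mu]=0,\\[2pt]
\partial_t\mu=\operatorname{div}(\mu\nabla v)+\frac12\Delta\mu,\\[2pt]
v(T,\alpha,x)=0,\quad \mu(0,\alpha,x)=m_0(\alpha,x).
\end{array}
\right.
\end{equation}
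This is system (5) of \cite{CHHJS} with $b=0$. A solution is a pair $(v,\mu)$ with $\mu\in S^{1/2}$ which, for each $\alpha$, satisfies the HJB equation classically and the FPK equation weakly. The model cost, for a graphon $g$ and a kernel $\ell_2$, is
\begin{equation}\label{eq:model}
\ell_1[\mu](t,\alpha,x)=\int_0^1\int_{\Td}\ell_2(x,y)\,\mu(t,\beta,dy)\,g(\alpha,\beta)\,d\beta .
\end{equation}

Write $[f]$ for the Lipschitz constant of $f$ in $x$, maximized over its other variables. Let $\F_M$ be the set of bounded Borel functions $f$ on $[0,T]\times\Td$ with $[f]\le M$. If $\PP_x$ is the law of Brownian motion $X$ on $\Td$ started at $x$, define
\begin{equation}\label{eq:gibbs}
\frac{d\PP^f_x}{d\PP_x}=\frac{e^{-\int_0^Tf(s,X_s)ds}}{\E_x\, e^{-\int_0^Tf(s,X_s)ds}},\qquad
\nu[f,m](t)=\int_{\Td}\PP_x^f(X_t\in\cdot\,)\,m(dx).
\end{equation}

We recall the standard facts that link \eqref{eq:gibbs} with \eqref{eq:gmfg}; see \cite[Chapter 1]{Fri64} and \cite{FS06}. Let $f\in\F_M$ be continuous. The equation $\partial_tw+\frac12\Delta w=fw$ has a positive continuous fundamental solution $K_{s,t}(x,y)$, $s<t$. Its unique classical solution with $w(T,\cdot)=1$ is
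$$w(t,x)=\E\exp\Big\{-\int_t^Tf(s,x+W_s-W_t)\,ds\Big\},$$
where $W$ is a standard Brownian motion. The function $v=-\log w$ solves the HJB equation with cost $f$, and the formula for $w$ gives
\begin{equation}\label{eq:grad}
|\nabla v(t,x)|\le M(T-t).
\end{equation}
The feedback $-\nabla v$ minimizes $\E\int_0^T(\frac12|\mathbf a_t|^2+f(t,X_t))dt$ subject to $dX=\mathbf a\,dt+dW$. The optimal process has law $\PP_x^f$ and transition density
\begin{equation}\label{eq:trans}
P_{s,t}(x,y)=K_{s,t}(x,y)\,w(t,y)/w(s,x).
\end{equation}
Hence, for continuous costs that are Lipschitz in $x$, the solutions of \eqref{eq:gmfg} correspond one to one with the fixed points of
$$\Phi(\mu)(t,\alpha)=\nu\big[\ell_1[\mu](\cdot,\alpha,\cdot),\,m_0(\alpha)\big](t).$$

\begin{definition}\label{d:Lambda}
For $M,T>0$, $\Lambda(M,T)$ is the least constant such that
$$\sup_t d_1\big(\nu[f_1,m](t),\nu[f_2,m](t)\big)\le\Lambda(M,T)\,[f_1-f_2]$$
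for all $f_1,f_2\in\F_M$ and $m\in\mathcal P_1(\Td)$.
\end{definition}

\section{Some sensitivity results}\label{s:sens}

We first express $\Lambda$ through covariances, and then bound these from above and below. The letter $C$ stands for constants that depend only on $d$. We put
$$\tau=\sqrt{D/M},\qquad \xi(t)=M(Tt-t^2/2),$$
and record that
\begin{equation}\label{eq:xi}
\xi(T)=\frac{MT^2}{2},\qquad\int_0^T\xi\,dt=\frac{MT^3}{3},\qquad\int_0^T\xi^2dt=\frac{2M^2T^5}{15}.
\end{equation}

\subsection{A covariance formula}
For $f\in\F_M$, $h\in\F_1$ and $\phi:\Td\to\mathbb R$ with $[\phi]\le1$, define the gain
$$G(f,h,\phi,t,x)=\int_0^T\Cov_x^f\big(\phi(X_t),h(s,X_s)\big)\,ds .$$
It is continuous in $x$, by dominated convergence in \eqref{eq:gibbs}.

\begin{lemma}\label{l:cov}
$\Lambda(M,T)$ is the supremum of all gains. Every gain is a limit of gains for which $f,h$ are smooth and $[f]<M$. This approximation does not increase $|f|_0$ or $|h|_0$, and it preserves the property of depending on $x$ only through $x_1$.
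\end{lemma}

\begin{proof}
Differentiation of \eqref{eq:gibbs} gives
\begin{equation}\label{eq:deriv}
\frac{d}{dy}\,\E_x^{f-yh}\phi(X_t)=\int_0^T\Cov_x^{f-yh}\big(\phi(X_t),h(s,X_s)\big)\,ds .
\end{equation}
Integrate this along a segment in the convex set $\F_M$, and use Kantorovich duality. This shows $\Lambda\le\sup G$. Conversely, if $[f]<M$, then $f-yh\in\F_M$ for small $y$, and \eqref{eq:deriv} with $m=\delta_x$ gives $G\le\Lambda$.

For general $f$ and $h$, extend both by zero outside $[0,T]$, mollify them in $(t,x)$, and multiply $f$ by a factor increasing to one. The approximations converge in $L^1(0,T;C(\Td))$, so the gains converge.
\end{proof}

\subsection{Upper bounds}

\subsubsection{Short horizons}

\begin{lemma}\label{l:short}
If $f\in\F_M$ and $[\phi],[\psi]\le1$, then
$$\big|\Cov_x^f(\psi(X_s),\phi(X_t))\big|\le\min(s,t)+\sqrt s\,\xi(t)+\sqrt t\,\xi(s)+\xi(s)\xi(t).$$
\end{lemma}

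\begin{proof}
By approximation we may take $f$ continuous. By \eqref{eq:grad}, $X_t=x+W_t+Z_t$ with $|Z_t|\le\xi(t)$. So $\phi(X_t)$ differs from $\phi(x+W_t)$ by at most $\xi(t)$, and likewise for $\psi$. The Gaussian Poincar\'e inequality gives $\Var\phi(x+W_t)\le t$. For $s\le t$, the variable $\E[\phi(x+W_t)\mid W_s]$ is a 1-Lipschitz function of $W_s$, so that $|\Cov(\psi(x+W_s),\phi(x+W_t))|\le s$. The Cauchy-Schwarz inequality bounds the other three terms in the expansion of the covariance.
\end{proof}

\subsubsection{Estimates independent of the horizon}
For $s\ge0$ put
$$\omega(s)=\frac{2s^2}{3\tau}+\frac{M\tau s}{3}.$$
Then $\omega(D/2)=\Sigma/2$, and $\omega(s)\le\sqrt{DM}\,s$ for $s\le D$. Let $\mathcal C$ be the class of continuous $u:\Td\to\mathbb R$ such that
\begin{equation}\label{eq:semi}
\E\,u(z+R)\ge u(z)-\E\,\omega(|R|)
\end{equation}
for every $z\in\Td$ and every random vector $R$ in $\mathbb R^d$ with finitely many values and $\E R=0$.

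\begin{lemma}\label{l:semi}
Let $f\in\F_M$ be continuous, and let $\gamma\neq0$ be a finite positive measure on $\Td$. Then the functions
$$\log\int K_{t,t+\tau}(\cdot,y)\,\gamma(dy)\quad\text{and}\quad\log\int K_{t,t+\tau}(x,\cdot)\,\gamma(dx)$$
belong to $\mathcal C$. Moreover, every $u\in\mathcal C$ satisfies $[u]\le C\sqrt M$.
\end{lemma}

\begin{proof}
Since \eqref{eq:semi} passes to pointwise limits, we may assume that $\gamma$ has a positive continuous density. The first integral is then $k(z)=\E F(z+W)$, where
$$F(X)=\gamma(X_\tau)\exp\Big\{-\int_0^\tau f(t+s,X_s)\,ds\Big\}.$$
Let $\theta(s)=(1-s/\tau)^2$, so that $\int_0^\tau\dot\theta^2ds=4/(3\tau)$ and $\int_0^\tau\theta\,ds=\tau/3$. For $q\in\mathbb R^d$, the Cameron-Martin formula with the shift $(\theta-1)q$ gives
$$k(z+q)=\E\Big[F(z+W+\theta q)\exp\Big\{-q\cdot\int_0^\tau\dot\theta\,dW-\frac{2|q|^2}{3\tau}\Big\}\Big].$$
As $\theta(\tau)=0$, we have $F(z+W+\theta q)\ge e^{-M\tau|q|/3}F(z+W)$. Jensen's inequality for the probability with density $F(z+W)/k(z)$ now yields
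$$\log k(z+q)\ge\log k(z)+p(z)\cdot q-\omega(|q|),$$
where the vector $p(z)$ does not depend on $q$. Taking $q=R$ and averaging proves \eqref{eq:semi}. By time reversal, the second integral has the same form with $f(t+\tau-s,\cdot)$ in place of $f(t+s,\cdot)$.

For the last assertion, let $e$ be a coordinate vector or its negative, and let $0<s<1$. Take $R=se$ with probability $1-s$, and $R=(s-1)e$ with probability $s$. Then $z+R=z+se$ on the torus, so \eqref{eq:semi} gives $u(z+se)\ge u(z)-C\sqrt M s$.
\end{proof}

\begin{lemma}\label{l:mix}
Let $\kappa=(1+\sqrt{DM})^{-d}$. If $f\in\F_M$ and $[\phi],[\psi]\le1$, then
$$\big|\Cov_x^f(\psi(X_s),\phi(X_t))\big|\le\frac{D^2}{4}\big(1-\kappa e^{-\Sigma}\big)^{\lfloor|t-s|/(2\tau)\rfloor}.$$
\end{lemma}

\begin{proof}
Again we may take $f$ continuous. Fix an interval $[t_0,t_0+2\tau]\subset[0,T]$ and points $x^1,x^2,y^1,y^2\in\Td$. By Lemma \ref{l:semi}, the four functions
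$$A_i=\log K_{t_0,t_0+\tau}(x^i,\cdot),\qquad B_j=\log K_{t_0+\tau,t_0+2\tau}(\cdot,y^j)$$
belong to $\mathcal C$. Put $N_{ij}=\max(A_i+B_j)$ and
$$K_{ij}=K_{t_0,t_0+2\tau}(x^i,y^j)=\int_{\Td}e^{A_i+B_j}dz.$$
Apply \eqref{eq:semi} at a maximum point of $A_i+B_j$, with $R=\pm q$ equally likely. Use the convexity of the exponential and integrate over $q\in[-\frac12,\frac12]^d$. Since $(1-e^{-s})/s\ge1/(1+s)$, this gives
\begin{equation}\label{eq:laplace}
1\ge e^{-N_{ij}}K_{ij}\ge\int_{[-\frac12,\frac12]^d}e^{-2\omega(|q|)}dq\ge\Big(\frac{1-e^{-\sqrt{DM}}}{\sqrt{DM}}\Big)^d\ge\kappa .
\end{equation}

Let $z$ maximize $A_1+B_1$, let $z'$ maximize $A_2+B_2$, and represent $z'-z$ by $c\in[0,1)^d$. Choose $R$ with independent coordinates, where $R_k=c_k$ with probability $1-c_k$ and $R_k=c_k-1$ with probability $c_k$. Then
$$\E R=0,\qquad\E|R|^2=\sum_kc_k(1-c_k)\le D^2,$$
and so $\E\,\omega(|R|/2)\le\omega(D/2)=\Sigma/2$. On the torus, $z+R/2$ and $z'-R/2$ are the same point $Y$. Four applications of \eqref{eq:semi} give
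$$N_{11}+N_{22}-2\Sigma\le\E\,(A_1+B_1+A_2+B_2)(Y)\le N_{12}+N_{21}.$$
Together with \eqref{eq:laplace}, this shows that
$$K_{11}K_{22}\le\eps_0^{-2}K_{12}K_{21},\qquad\eps_0=\kappa e^{-\Sigma}.$$

By \eqref{eq:trans}, the same inequality holds for $P=P_{t_0,t_0+2\tau}$. Thus the maximum of $P(x^1,\cdot)/P(x^2,\cdot)$ is at most $\eps_0^{-2}$ times its minimum. Either the minimum is at least $\eps_0$, or the maximum is at most $\eps_0^{-1}$. In both cases one of the two densities dominates $\eps_0$ times the other. Hence $P$ reduces the oscillation of any function by the factor $1-\eps_0$.

Finally, a 1-Lipschitz function has oscillation at most $D$, and a covariance is at most a quarter of the product of the two oscillations. Conditioning on $X_{\min(s,t)}$ completes the proof.
\end{proof}

\subsection{The double well}
For $0<r\le D/2$ put $a=r(1,\dots,1)/\sqrt d$, and define on $\Td$
\begin{equation}\label{eq:well}
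U(x)=\min\{r,|x-a|,|x+a|\},\quad V=MU,\quad\phi(x)=\frac{|x+a|-|x-a|}{2}.
\end{equation}
The points $\pm a$ are at distance $2r$. The function $V$ is even with $[V]\le M$. The function $\phi$ is odd, with $[\phi]\le1$, $|\phi|\le r$ and $\phi(\pm a)=\pm r$. In this subsection $\PP$ and $\E$ refer to $\PP_0^V$. By symmetry $\E\phi(X_t)=0$, so the covariance of interest is
$$c(s,t)=\E[\phi(X_s)\phi(X_t)].$$

\subsubsection{Short horizons}

\begin{lemma}\label{l:ridge}
Let $d=1$ and $r=MT^2/2$. In the range (R2),
$$\sup_{s,t}|c(s,t)-\xi(s)\xi(t)|=o(M^2T^4).$$
\end{lemma}

\begin{proof}
We have $r\to0$, and on $[-r,r]$ we have $V(x)=M(r-|x|)$ and $\phi(x)=x$. Write $X=W+Z$, where $\dot Z$ is the optimal control. By \eqref{eq:grad}, $|\dot Z|\le\dot\xi$ and $|Z|\le r$. Compare $\dot Z$ with the deterministic control $\dot\xi$. Removing $W$ from the argument of $V$ changes each expected cost by at most $\frac23MT^{3/2}$. Therefore
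$$\E\int_0^T\big(\tfrac12\dot Z^2-M|Z|\big)dt\le\int_0^T\big(\tfrac12\dot\xi^2-M\xi\big)dt+\tfrac43MT^{3/2}.$$
Set $z(s)=Z_{sT}/(MT^2)$, $\zeta(s)=s-s^2/2$ and $J(z)=\int_0^1(\frac12\dot z^2-|z|)ds$. Division by $M^2T^3$ gives
$$\E J(z)\le-\tfrac16+\tfrac43(M^2T^3)^{-1/2}=-\tfrac16+o(1).$$
On the other hand,
$$J(z)+\frac16=\frac12\int_0^1\big(|\dot z(s)|-(1-s)\big)^2ds+\int_0^1\Big(\int_0^s|\dot z|-|z(s)|\Big)ds .$$
Hence $J\ge-\frac16$, with equality only if $|z|=\zeta$, that is, $z=\pm\zeta$.

The path $z$ lies in the compact set of 1-Lipschitz functions on $[0,1]$ vanishing at $0$, on which $J$ is lower semicontinuous. It follows that the uniform distance from $z$ to $\{\zeta,-\zeta\}$ tends to zero in probability. Since $z$ is bounded, $\E[Z_sZ_t]=\xi(s)\xi(t)+o(M^2T^4)$ uniformly. It remains to note that $|\phi(X_t)-Z_t|\le|W_t|$ and $\sqrt T=o(MT^2)$.
\end{proof}

\subsubsection{Long horizons}
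Now let $d$ be arbitrary and $r=D/2$. We first show that the agent is rarely far from the bottom of a well.

\begin{lemma}\label{l:agmon}
For $0<\delta<r/4$ put $\Theta=\frac\Sigma2\big((U-\delta)_+/r\big)^{3/2}$. There are $N$ and $M_0$, depending only on $\delta$ and $d$, such that
$$\E\,e^{2\Theta(X_t)}\le e^{C\delta\Sigma}\quad\text{whenever } M\ge M_0\text{ and }N\tau\le t\le T-N\tau .$$
\end{lemma}

\begin{proof}
Let $H=-\frac12\Delta+V$ and $\lambda=\delta M$. Let $u_t=e^{-tH}\gamma$, where $\gamma$ is either $\delta_0$ or Lebesgue measure. Then $u_t$ is positive and even, and Lemma \ref{l:semi} gives
\begin{equation}\label{eq:harnack}
[\log u_t]\le C\sqrt M\quad\text{for }t\ge\tau .
\end{equation}
Put $n(t)=\|u_t\|_2^2$ and $k(t)=\|e^\Theta u_t\|_2^2$.

We begin by bounding the decay of $n$. Fix a smooth $\varphi\ge0$ with $\|\varphi\|_2=1$, supported in the ball $B(a,\delta/8)$. For large $M$ we have $\langle\varphi,H\varphi\rangle\le\lambda/4$. The spectral theorem and Jensen's inequality then give $\langle\varphi,e^{-sH}\varphi\rangle\ge e^{-\lambda s/4}$. By \eqref{eq:harnack}, $u_\tau\ge e^{-C\sqrt M}\|u_\tau\|_2\,\varphi/|\varphi|_0$, so
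$$\|u_{\tau+s}\|_2\ge\langle\varphi,e^{-sH}u_\tau\rangle\ge|\varphi|_0^{-1}e^{-C\sqrt M-\lambda s/4}\|u_\tau\|_2 .$$
Since $\lambda\tau=\delta\sqrt{DM}$, there is $N_1=N_1(\delta,d)$ such that $n(\tau+s)\ge e^{-\lambda s}n(\tau)$ for $s=N_1\tau$. The function $\log n$ is convex by the spectral theorem. Hence $n'\ge-\lambda n$ for $t\ge t_1:=(N_1+1)\tau$.

Next we estimate $k$. Almost everywhere $\frac12|\nabla\Theta|^2\le(V-\lambda)_+$, and $\Theta=0$ where $V\le\lambda$. Consequently $(V-\frac12|\nabla\Theta|^2)e^{2\Theta}\ge\lambda(e^{2\Theta}-1)$. Integration by parts gives
$$k'=-\int|\nabla(e^\Theta u_t)|^2-2\int\big(V-\tfrac12|\nabla\Theta|^2\big)e^{2\Theta}u_t^2\le-2\lambda(k-n).$$
Thus $(k/n)'\le-\lambda k/n+2\lambda$ for $t\ge t_1$. As $k/n\le e^\Sigma$ at all times, we obtain $k/n\le3$ for $t\ge N\tau:=t_1+\Sigma/\lambda$. Here $N=N_1+1+2D/(3\delta)$.

Let $t\ge N\tau$ and $\hat u=u_t/\|u_t\|_2$. For large $M$ we have $e^{2\Theta}\ge6$ on $\{U\ge2\delta\}$, so at least half of the mass of $\hat u^2$ lies in $\{U<2\delta\}$. Since $\hat u$ is even, $\hat u^2\ge\frac12$ somewhere in $B(a,2\delta)$. By \eqref{eq:harnack}, $\hat u^2\ge\frac12e^{-C\delta\sqrt M}$ on all of that ball.

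By \eqref{eq:trans}, the density of $X_t$ is proportional to $\hat u^{(1)}\hat u^{(2)}$, where these are the normalizations of $e^{-tH}\delta_0$ and $e^{-(T-t)H}1$. The Cauchy-Schwarz inequality now gives
$$\E\,e^{2\Theta(X_t)}=\frac{\int e^{2\Theta}\hat u^{(1)}\hat u^{(2)}}{\int\hat u^{(1)}\hat u^{(2)}}\le\frac{6\,e^{C\delta\sqrt M}}{\operatorname{vol}B(a,2\delta)} .$$
For large $M$ this is at most $e^{C\delta\Sigma}$, after enlarging $C$.
\end{proof}

\begin{lemma}\label{l:memory}
For $0<\eps<1$ there are $N$ and $M_0$, depending only on $\eps$ and $d$, such that $c(s,t)\ge(1-\eps)D^2/4$ whenever $M\ge M_0$, $s,t\in[N\tau,T-N\tau]$ and $|t-s|\le e^{(1-\eps)\Sigma}$.
\end{lemma}

\begin{proof}
Put $r_1=\eps r/8$. With $C$ as in Lemma \ref{l:agmon}, choose $\delta<r_1$ so small that
$$C\delta<\big((r_1-\delta)/r\big)^{3/2},\qquad(1-2\delta/r)^{3/2}-C\delta\ge1-\eps/2 .$$
By that lemma and Markov's inequality, uniformly in $T$ and $t\in[N\tau,T-N\tau]$,
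$$\PP(U(X_t)\ge r_1)\to0,\qquad\PP(U(X_t)\ge r-\delta)\le e^{-(1-\eps/2)\Sigma}.$$
Fix a smooth $\chi:\Td\to[-1,1]$ equal to $\pm1$ on $B(\pm a,r-\delta)$. Its derivatives vanish on $\{U<r-\delta\}$. The expected time that $X$ spends outside this set between $s$ and $t$ is at most $Q=e^{-\eps\Sigma/2}$. By \eqref{eq:harnack}, the drift of $X$ is at most $C\sqrt M$ up to time $T-\tau$. It\^o's formula therefore gives
$$\E|\chi(X_t)-\chi(X_s)|\le C_\delta\big(\sqrt M\,Q+\sqrt Q\big)\to0,$$
with $C_\delta$ depending only on $\delta$ and $d$. Since also $\E\chi(X_t)^2\to1$, we get $\E[\chi(X_s)\chi(X_t)]\to1$. Finally, $|\phi-r\chi|\le r_1$ on $\{U<r_1\}$, so
$$c(s,t)\ge r^2-2rr_1-o(1)=(1-\eps/4)D^2/4-o(1).\qedhere$$
\end{proof}

\subsection{Summary on sensitivity}

\begin{theorem}\label{t:sens}
For all $M,T>0$,
\begin{equation}\label{eq:upper}
\Lambda\le\min\Big\{\frac{T^2}{2}+\frac{2MT^{7/2}}{3}+\frac{M^2T^5}{6},\ \ \frac{D^2T}{4},\ \ D^2\tau\big(1+\sqrt{DM}\big)^de^{\Sigma}\Big\}.
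\end{equation}
For fixed $d$ and $M\to\infty$, the four relations in \eqref{eq:table} hold.
\end{theorem}

\begin{proof}
We use Lemma \ref{l:cov} throughout. The bound of Lemma \ref{l:short} increases in $t$. Integrating it in $s$ with $t=T$ gives the first entry of \eqref{eq:upper}. The other two entries follow by integrating Lemma \ref{l:mix}. This proves all the upper bounds in \eqref{eq:table}.

For the lower bounds take $x=0$. In (R1), let $f=0$, $h=\phi=\sin(2\pi x_1)/(2\pi)$ and $t=T$. The covariance at time $s$ is $s+O(T^2)$, so $G\sim T^2/2$.

In (R2), regard the functions of Lemma \ref{l:ridge} as functions of $x_1$, and let $f=V$, $h=\phi$ and $t=T$. By \eqref{eq:xi}, $G\sim M^2T^5/6$.

In (R3) and (R4), use Lemma \ref{l:memory} with $f=V$, $h=\mathbf 1_I(s)\phi$ and $t\in I$. Here $I\subset[N\tau,T-N\tau]$ is an interval of length
\begin{equation}\label{eq:I}
|I|=\min\{T-2N\tau,\ e^{(1-\eps)\Sigma}\}.
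\end{equation}
Then $G\ge(1-\eps)D^2|I|/4$. In (R3) we have $|I|\sim T$ if $\eps\le\eta$. In (R4) we have $|I|=e^{(1-\eps)\Sigma}$ for large $M$. Since $\eps$ can be taken arbitrarily small, the result follows.
\end{proof}

\section{Existence}\label{s:exist}

We now show that $1/\Lambda$ is the exact threshold for the solvability of \eqref{eq:gmfg}.

\subsection{Assumptions}

\begin{assumption}\label{a:1}
$m_0$ is smooth on $[0,1]\times\Td$, and each $m_0(\alpha,\cdot)$ is a probability density.
\end{assumption}

\begin{assumption}\label{a:2}
For all $\mu,\mu'\in S^{1/2}$, the function $\ell_1[\mu]$ is continuous and
$$\big[\ell_1[\mu]\big]\le M,\qquad\big[\ell_1[\mu]-\ell_1[\mu']\big]\le L\,\rho(\mu,\mu').$$
\end{assumption}

For comparison, Assumption A1 of \cite{CHHJS} asks that $b$, $g$ and $m_0$ be smooth. Assumption A2 there asks that $\ell_1[\mu]\in C^{0.5,0,2}$ and
\begin{equation}\label{eq:A2}
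|\ell_1[\mu]|_{0,0,1}<M,\qquad|\ell_1[\mu]-\ell_1[\mu']|_{0,0,1}\le M\rho(\mu,\mu'),
\end{equation}
where $|f|_{0,0,1}=|f|_0+\sum_i|\partial_{x_i}f|_0$. These imply H\ref{a:1} and H\ref{a:2} with $L=M$.

\subsection{The threshold for solvability}

\begin{theorem}\label{t:threshold}
Let $M,L,T>0$.
\begin{enumerate}
\item If $L\Lambda(M,T)<1$, then under H\ref{a:1} and H\ref{a:2} the system \eqref{eq:gmfg} has exactly one solution, and it is continuous in $\alpha$.
\item If $L\Lambda(M,T)>1$, there are data satisfying H\ref{a:1} and H\ref{a:2}, with $\ell_1[\mu]$ smooth in $(t,x)$, for which \eqref{eq:gmfg} has no solution. This remains so if the equations are required only for almost every $\alpha$. There are also such data with at least two solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:grad}, $\Phi$ maps $S^{1/2}$ into the $\rho$-complete set
$$\mathcal B=\{\mu:[\mu]_{1/2}\le\sqrt d+MT^{3/2}\}.$$
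By Definition \ref{d:Lambda} and H\ref{a:2}, its Lipschitz constant is at most $L\Lambda<1$, so it has exactly one fixed point. Continuity in $\alpha$ follows from \eqref{eq:gibbs} and the formula for $w$.

(2) By Lemma \ref{l:cov}, there is a gain $G(f,h,\phi,t_0,x)>1/L$ with $f,h$ smooth and $[f]<M$. Choose a smooth positive density $m$ so close to $\delta_x$ that $L\int G\,dm>1$, and let $m_0(\alpha)=m$. Define
$$\Gamma(y)=\big\langle\nu[f-Lyh,m](t_0)-\nu[f,m](t_0),\ \phi\big\rangle .$$
Then $\Gamma$ is continuous, $\Gamma(0)=0$, and $\Gamma'(0)>1$ by \eqref{eq:deriv}. Choose $\bar y\in(0,1]$ such that
$$[f]+L\bar y\le M,\qquad\Gamma(y)>y\ \text{ for }0<y\le\bar y .$$

Given a flow $\mu$ and $\beta\in[0,1]$, let $p(\beta)$ be the point of $[0,\bar y]$ nearest to $\langle\mu(t_0,\beta)-\nu[f,m](t_0),\phi\rangle$. Put $\bar p=\esssup_{[0,1]}p$, and extend $p$ by the constant $\bar y-\bar p$ on $(1,\infty)$. Set
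$$q(s)=\esssup_{\beta>s}p(\beta),\qquad y_\mu(\alpha)=\int_2^3q(s\alpha)\,ds,$$
and define the cost
\begin{equation}\label{eq:bad}
\ell_1[\mu](t,\alpha,x)=f(t,x)-L\,y_\mu(\alpha)\,h(t,x).
\end{equation}
The function $q$ is nonincreasing and right continuous on $[0,\infty)$. Hence $y_\mu$ is continuous on $[0,1]$, takes values in $[0,\bar y]$, and satisfies $y_\mu(0)=\max\{\bar p,\bar y-\bar p\}$. Each step of the construction is 1-Lipschitz for the supremum norm, so $|y_\mu-y_{\mu'}|_0\le\rho(\mu,\mu')$. Thus H\ref{a:2} holds.

Suppose that the equations hold for almost every $\alpha$. Then
\begin{equation}\label{eq:fixed}
p(\alpha)=\min\{\bar y,\Gamma(y_\mu(\alpha))\}\quad\text{for almost every }\alpha\in[0,1].
\end{equation}
If $\bar p<\bar y$, let $\alpha\to0$ in \eqref{eq:fixed}. This gives $\bar p\ge\min\{\bar y,\Gamma(y_\mu(0))\}$. But $y_\mu(0)>0$, so $\Gamma(y_\mu(0))>y_\mu(0)\ge\bar p$, a contradiction.

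If $\bar p=\bar y$, then $p=0$ on $(1,\infty)$. Whenever $p=0$ almost everywhere on $(s,\infty)$, we have $y_\mu=0$ on $[s/2,1]$, and \eqref{eq:fixed} gives $p=0$ almost everywhere on $(s/2,\infty)$. By induction $\bar p=0$, again a contradiction. So there is no solution.

For the last assertion, replace $y_\mu(\alpha)$ by $\bar p$ in \eqref{eq:bad}. Then $\nu[f,m]$ and $\nu[f-L\bar yh,m]$ are distinct fixed points of $\Phi$.
\end{proof}

The definition of $S^{1/2}$ in \cite{CHHJS} does not ask for measurability in $\alpha$. The proof above is unchanged in that setting, if $\esssup p$ is read as the least $c$ for which $\{p>c\}$ is a null set.

\subsection{The critical horizon}

\begin{corollary}\label{c:six}
For each $\eps>0$ there is $M_0$ such that the following hold for $M\ge M_0$, in every dimension and with $b=0$.
\begin{enumerate}
\item If $M^3T^5\le6-\eps$, then \eqref{eq:gmfg} has exactly one solution for all data satisfying A1 and A2 of \cite{CHHJS} with constant $M$.
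\item If $M^3T^5\ge6+\eps$, then for some such data \eqref{eq:gmfg} has no solution.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case \eqref{eq:upper} gives $M\Lambda\le1-\eps/6+O(M^{-1/10})$, and Theorem \ref{t:threshold} applies.

In the second case define $T_0\le T$ by $M^3T_0^5=6+\eps$. Fix $\vartheta<1$ with $\vartheta^3(6+\eps)>6$, and put $M'=\vartheta M$. The pair $(M',T_0)$ lies in (R2). Let $f=V$ and $h=\phi$ be the functions of Lemma \ref{l:ridge} for this pair, regarded as functions of $x_1$ and extended by zero for $t>T_0$. The extension does not change the gain at time $T_0$. Hence $M'G\to\vartheta^3(6+\eps)/6>1$.

Smooth $f$ and $h$ by Lemma \ref{l:cov}, and form the cost \eqref{eq:bad} with both constants in H\ref{a:2} equal to $M'$. This cost belongs to $C^{0.5,0,2}$ and depends on $x$ only through $x_1$. We have $|f|_0\le M'r$ and $|h|_0\le r$, where $r=M'T_0^2/2\to0$. Therefore
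$$|\ell_1[\mu]|_{0,0,1}\le M'(1+2r),\qquad|\ell_1[\mu]-\ell_1[\mu']|_{0,0,1}\le M'(1+r)\rho(\mu,\mu').$$
For large $M$ this implies \eqref{eq:A2}.
\end{proof}

\subsection{Further remarks on compactness}\label{s:remarks}
The proof of \cite[Theorem 16]{CHHJS} applies Schauder's theorem on a ball of $S^{1/2}$. Such a ball is equicontinuous in $t$ but not in $\alpha$, so it is not compact for $\rho$. Corollary \ref{c:six} shows that no other argument can close this gap under A1 and A2 alone.

One further hypothesis is enough. Suppose that the functions $\ell_1[\mu]$ share a modulus of continuity in $\alpha$, uniformly in $(\mu,t,x)$. By \eqref{eq:gibbs}, the range of $\Phi$ then lies in a set of flows with a common modulus of continuity in $(t,\alpha)$. This set is convex and compact, and Schauder's theorem gives a solution for every $T$. The hypothesis holds for the model cost \eqref{eq:model} with $g$ continuous and $\ell_2$ smooth. See \cite{LS23} for a general existence theorem with integral couplings.

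\section{Uniqueness of GMFG}\label{s:unique}

The cost \eqref{eq:bad} reads the mean field at the single time $t_0$. We now restrict attention to costs which, like \eqref{eq:model}, depend only on the current mean field. Put $\rho_t(\mu,\mu')=\sup_\alpha d_1(\mu(t,\alpha),\mu'(t,\alpha))$.

\begin{assumption}\label{a:3}
For all $t\in[0,T]$ and $\mu,\mu'\in S^{1/2}$,
$$\big[\ell_1[\mu](t,\cdot,\cdot)-\ell_1[\mu'](t,\cdot,\cdot)\big]\le L\,\rho_t(\mu,\mu').$$
\end{assumption}

Let $L_*(M,T)$ be the supremum of those $L$ for which all data satisfying H\ref{a:1}--H\ref{a:3} give exactly one solution. Theorem \ref{t:threshold} shows that $L_*\ge1/\Lambda$. The next lemma supplies upper bounds.

\begin{lemma}\label{l:three}
Let $V$ be even and $\phi$ odd on $\Td$, with $[\phi]\le1$ and $[V]+L|\phi|_0\le M$. Suppose that some $y_0\in L^2(0,T)$ satisfies
\begin{equation}\label{eq:unstable}
L\,\Var_0^V\Big(\int_0^Ty_0(t)\phi(X_t)\,dt\Big)>\|y_0\|_2^2 .
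\end{equation}
Then there are smooth $\ell_2$ and $m_0$ such that the cost \eqref{eq:model} with $g\equiv1$ satisfies H\ref{a:1}--H\ref{a:3}, and \eqref{eq:gmfg} has at least three solutions.
\end{lemma}

\begin{proof}
Mollification with an even kernel preserves the hypotheses, so we may assume that $V$ and $\phi$ are smooth. Choose a smooth even density $m$ so close to $\delta_0$ that \eqref{eq:unstable} persists with $\int\Var_x^V(\cdot)\,m(dx)$ in place of $\Var_0^V$. Let
$$m_0(\alpha)=m,\qquad\ell_2(x,x')=V(x)-L\phi(x)\phi(x').$$
Then H\ref{a:1}--H\ref{a:3} hold. For $y\in L^2(0,T)$ define
$$F(y)=\int_{\Td}\log\E_x^V\exp\Big\{L\int_0^Ty(t)\phi(X_t)\,dt\Big\}\,m(dx)-\frac L2\|y\|_2^2 .$$
The first term grows at most linearly in $\|y\|_2$, and it is weakly sequentially continuous by dominated convergence. Hence $F$ has a maximizer $y^*$. By symmetry $F$ is even, so $0$ is a critical point. The second derivative of $F$ at $0$ in the direction $y_0$ is positive, by the choice of $m$. Thus $0$, $y^*$ and $-y^*$ are three distinct critical points.

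Formula \eqref{eq:gibbs} makes sense for $f=V-Ly\phi$, and a critical point satisfies
$$y(t)=\big\langle\nu[V-Ly\phi,m](t),\phi\big\rangle\quad\text{for almost every }t.$$
The right side is continuous in $t$, so we may take $y$ continuous. The flow $\mu(t,\alpha)=\nu[V-Ly\phi,m](t)$ then satisfies $\ell_1[\mu]=V-Ly\phi$, and so it is a fixed point of $\Phi$. Different critical points give different flows.
\end{proof}

\begin{theorem}\label{t:unique}
Under H\ref{a:1}--H\ref{a:3}, the system \eqref{eq:gmfg} has exactly one solution if
\begin{equation}\label{eq:inst}
L\Big(\frac{T^2}{2}+\frac{18}{35}MT^{7/2}+\frac{2}{15}M^2T^5\Big)<1 .
\end{equation}
For fixed $d$ and $M\to\infty$,
$$L_*\sim\frac{15}{2M^2T^5}\ \text{ in (R2)},\qquad L_*\sim\frac{4}{D^2T}\ \text{ in (R3)},\qquad\log L_*\sim-\Sigma\ \text{ in (R4)}.$$
In each range the upper bound comes from costs \eqref{eq:model}, with $g\equiv1$ and $\ell_2$ smooth, for which there are at least three solutions.
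\end{theorem}

\begin{proof}
Put $\sigma(t)=\sqrt t+\xi(t)$. The bound of Lemma \ref{l:short} is at most $\sigma(s)\sigma(t)$, so \eqref{eq:deriv} and H\ref{a:3} give
$$\rho_t(\Phi\mu,\Phi\mu')\le L\sigma(t)\int_0^T\sigma(s)\rho_s(\mu,\mu')\,ds .$$
By iteration,
$$\rho(\Phi^n\mu,\Phi^n\mu')\le LT\sigma(T)^2\Big(L\int_0^T\sigma^2dt\Big)^{n-1}\rho(\mu,\mu').$$
The bracket in \eqref{eq:inst} equals $\int_0^T\sigma^2dt$. Under \eqref{eq:inst}, some power of $\Phi$ is therefore a contraction of $\mathcal B$, and $\Phi$ has exactly one fixed point. This proves the lower bound on $L_*$ in (R2). In (R3) and (R4) the lower bound follows from $L_*\ge1/\Lambda$ and Theorem \ref{t:sens}.

For the upper bounds fix $\eps_1\in(0,1)$. In the three ranges take, respectively,
$$L=(1+\eps_1)\frac{15}{2M^2T^5},\qquad L=(1+\eps_1)\frac{4}{D^2T},\qquad L=e^{-(1-\eps_1)\Sigma}.$$
Put $M'=M-\frac L2\min\{MT^2,D\}$. In each case $M'/M\to1$, and $(M',T)$ lies in the same range, with $\eta/2$ in place of $\eta$ in (R3). Let $V$ and $\phi$ be the double well used for that range in Theorem \ref{t:sens}, built with $M'$. Then $[V]+L|\phi|_0\le M$, and it remains to check \eqref{eq:unstable}.

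In (R2) take $y_0=\xi$. By Lemma \ref{l:ridge} and \eqref{eq:xi}, the variance divided by $\|y_0\|_2^2$ is asymptotic to $2M^2T^5/15$. In (R3) and (R4) take $y_0=\mathbf 1_I$, with $I$ as in \eqref{eq:I} for $M'$. By Lemma \ref{l:memory}, the same ratio is at least $(1-\eps)D^2|I|/4$. If $\eps$ is small enough in terms of $\eps_1$ and $\eta$, then \eqref{eq:unstable} holds in all three cases for large $M$. Lemma \ref{l:three} finishes the proof.
\end{proof}

In particular, let $L=M\to\infty$ and $M^3T^5\to c\in(0,\infty)$. Under H\ref{a:1}--H\ref{a:3}, unique solvability eventually holds if $c<15/2$. If $c>15/2$, it eventually fails for some classical MFG.

\section{Concluding remarks}\label{s:conclusion}

Theorems \ref{t:sens}, \ref{t:threshold} and \ref{t:unique} show how much can be deduced from first order bounds on the cost, in the absence of monotonicity. Four limitations should be kept in mind.

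First, we took $b=0$. For a smooth $b$ whose derivatives are bounded independently of $M$ and $T$, the substitution $\tilde v=v-b$ of \cite{CHHJS} adds a Lipschitz running cost and a Lipschitz terminal cost. In the upper bounds this replaces $M$ by $M+O(1)$ and adds $O(t)$ to $\xi(t)$, while the cross ratio in Lemma \ref{l:mix} does not see the terminal cost. The upper bounds in \eqref{eq:table} are thus unchanged. We have not constructed the examples for a prescribed $b\ne0$.

Second, the thresholds are uniform over all smooth initial densities, as are the Lipschitz estimates of \cite{CHHJS}. For one fixed density, such as the uniform one, better constants may be available.

Third, we have not identified the leading constant of $\Lambda$ in the transitions between the four ranges, nor the subexponential factor in (R4). The borderline case $L\Lambda=1$ is also left open.

Finally, the proofs rest on the formula \eqref{eq:gibbs}, and hence on the quadratic control cost.

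\section{Appendix}\label{s:appendix}

The following conventions are used above.
\begin{itemize}
\item For points of $\Td$, $|x-y|$ is the geodesic distance and $B(x,r)$ is the open ball. For vectors of $\mathbb R^d$, $|\cdot|$ is the Euclidean norm. Functions on $\Td$ are identified with periodic functions on $\mathbb R^d$.
\item $|f|_0$ is the supremum norm, and $\|f\|_2$ is the $L^2$ norm on $\Td$ or on $(0,T)$. The bracket $\langle\cdot,\cdot\rangle$ denotes the integral of a function against a measure, or the $L^2$ inner product.
\item $C^{0.5,0,2}$ is the space of \cite{CHHJS} of continuous functions of $(t,\alpha,x)$ with two bounded derivatives in $x$, the second derivatives being uniformly $\frac12$-H\"older in $t$. It contains every function $f(t,x)+y(\alpha)h(t,x)$ with $f,h$ smooth and $y$ continuous.
\item Asymptotic statements concern sequences $(M,T)$ with $M\to\infty$ and $d$ fixed. We write $A\ll B$ if $A/B\to0$, and $A\sim B$ if $A/B\to1$.
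\end{itemize}

\end{document}
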